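# ON THE LIMIT SET OF THE IPF ALGORITHM WHEN THE MARGINALS ARE FITTED IN ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

We ask which tables the IPF algorithm can approach when the marginal problem has no solution and the marginals may be fitted in any order. For $2\times2\times2$ tables with positive, compatible pair marginals and no solution, these tables form a Jordan curve, the same for all positive initial tables. The curve is a triangle if the one-way marginals are uniform, and otherwise it consists of three graphs of singular functions. For every unsolvable problem with $r$ marginals, any $r-1$ of which have a positive solution, we prove that the limit set of a suitable compact set of initial tables maps essentially onto an $(r-2)$-sphere. Its dimension is therefore at least $r-2$, and this bound is attained.

*Keywords:* contingency tables, marginal problem, limit sets, singular functions

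*AMS Subject Classification:* 62H17, 65C60, 54F45

## 1. INTRODUCTION

The Iterative Proportional Fitting (IPF) algorithm [9] looks for a contingency table with $r$ prescribed marginals by rescaling the current table so as to fit one marginal at a time. If a positive solution exists, the algorithm converges, and its limit does not depend on the order in which the marginals are visited [4], [7].

Unsolvable problems have been studied for the cyclic order. With two marginals the even and the odd iterates converge, so there are two limit tables [1], [6], [11]. Cyclic behavior with more marginals is discussed by Vomlel [19]. Asci and Piccioni [3] took three binary variables and prescribed for each pair the marginal

$$a_\varepsilon=\begin{pmatrix}\varepsilon&\frac12-\varepsilon\\ \frac12-\varepsilon&\varepsilon\end{pmatrix}.$$

For $0<\varepsilon<\frac16$ there is no solution, and they proved that a cycle of three tables attracts every positive initial table.

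In that example any two of the three marginals can be fitted together, and at each step there is a choice of which one to fit next. This suggests the question of the present note: *what is the shape of the set of limit tables when the order is left free?*

For $a_\varepsilon$ the answer is the boundary of a triangle. It consists of the tables that are invariant under the exchange of 0 and 1, vanish at $000$ and $111$, and have $\varepsilon$ as their smallest remaining entry. The cycle of [3] has one point on each side, the cycles of the other periodic orders are dense, and the triangle shrinks to a point as $\varepsilon\uparrow\frac16$. We obtain this from a complete description of all unsolvable $2\times2\times2$ problems with positive compatible marginals.

We then show that the two points of the two-marginal case and this closed curve are instances of a general fact. Suppose that $r$ marginals cannot be fitted together, while any $r-1$ of them have a positive solution. By the nerve theorem [5], the tables that fit at least one marginal form a set with the homotopy type of an $(r-2)$-sphere. We prove that the limit set of a suitable compact set of initial tables still surrounds the hole in this set. There is no restriction on the size of the table or on the distance from solvability.

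For orthogonal projections on affine sets with empty intersection, Leśniak [15] identified the limit set of a random orbit as an invariant set. Hata [12] gave a criterion for the attractor of a system of contractions to be connected. These results rest on nonexpansive or contracting maps, whereas our general theorem uses no such property. We know of no earlier description of the limit set of the IPF under arbitrary orders in the unsolvable case.

Section 2 contains the statements. Each of the three following sections proves one theorem.

## 2. THE RESULTS

A *table* is a probability vector on a finite set of cells, and $\|\cdot\|$ is the $\ell^1$ norm. For $i=1,\dots,r$, where $r\ge2$, the marginal $\pi_ip$ lists the sums of $p$ over the blocks of a fixed partition of the cells. Structural zeros are handled by deleting cells. Given positive target marginals $a_i$, put $E_i=\{p:\pi_ip=a_i\}$. Whenever $\pi_ip>0$, define

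$$T_ip(x)=p(x)\,\frac{a_i(B)}{\pi_ip(B)},$$

where $B$ is the block of the $i$-th partition containing $x$. Let $V_i$ be the space of functions that are constant on these blocks. The *log-affine model* of a positive table $p^{(0)}$ consists of the positive tables $p$ with $\log(p/p^{(0)})\in V_1+\dots+V_r$. It is invariant under every $T_i$.

An *order* is a sequence $(i_n)$ in which each of $1,\dots,r$ occurs infinitely often. It defines the iterations $p^{(n)}=T_{i_n}p^{(n-1)}$. An order is *rich* if every finite word occurs in it as a run of consecutive terms. Independent uniform choices give a rich order almost surely.

For a word $w=j_1\cdots j_k$ put $T_w=T_{j_1}\circ\dots\circ T_{j_k}$. Its number of *rounds* $\nu(w)$ is the largest $n$ such that $(12\cdots r)^n$ is a subsequence of $w$, not necessarily consecutive. Along every order $\nu(i_n\cdots i_1)\to\infty$. The *limit set* of a nonempty compact set $K$ of positive tables is

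$$L(K)=\bigcap_{n\ge1}\overline{K_n},\qquad K_n=\{T_wp:\ p\in K,\ \nu(w)\ge n\}.$$

The solvable case is known [4], [7], and is also contained in Lemma 7 below.

**Proposition 1.** *If the marginal problem has a positive solution and $p^{(0)}>0$, then for every order $p^{(n)}$ converges to the unique solution in the log-affine model of $p^{(0)}$.*

Now consider $2\times2\times2$ tables, with marginals $a_1,a_2,a_3$ on the pairs $\{1,2\},\{2,3\},\{1,3\}$. They are *compatible* if they induce the same one-way marginals. On the circle $\mathbb T=\mathbb R/3\mathbb Z$ define three maps, with indices modulo 3, by

$$\tau_m(m+t)=m+t,\quad \tau_{m+1}(m+t)=m+1+\frac{1-t}2,\quad \tau_{m-1}(m+t)=m-\frac t2\qquad(0\le t\le1).$$

These are the orthogonal projections of the perimeter of an equilateral triangle on its sides.

**Theorem 2.** *Let $a_1,a_2,a_3$ be positive compatible $2\times2$ marginals with no solution. There is a homeomorphism $\gamma$ of $\mathbb T$ onto a set $\Gamma$ of tables, all vanishing on the same two opposite cells, such that $T_i\circ\gamma=\gamma\circ\tau_i$ and the following hold.*

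*(a) For every nonempty compact set $K$ of positive tables, $L(K)=\Gamma$ and*

$$\sup_{p\in K,\ s\in\mathbb T}\|T_wp-\gamma(\tau_ws)\|\to0\quad\text{as }\nu(w)\to\infty.\tag{1}$$

*(b) For a rich order and any $p^{(0)}>0$, the set of limit points of $p^{(n)}$ is $\Gamma$. Every periodic order has a limit cycle attracting all positive tables, and the union of these cycles is dense in $\Gamma$.*

*(c) If the three one-way marginals are uniform, $\Gamma$ is the boundary of a triangle. Otherwise each arc $\gamma([m,m+1])$ is an affine copy of the graph of a continuous, strictly increasing function whose derivative vanishes almost everywhere.*

*(d) For independent uniform $i_n$ and any $p^{(0)}>0$, $p^{(n)}$ converges in law to $\gamma(U)$, with $U$ uniform on $\mathbb T$. This law is singular with respect to arc length on $\Gamma$.*

Thus, up to a change of parameter, the limit dynamics is the same for all these problems. The cycle found in [3] is $\gamma(\frac13),\gamma(\frac43),\gamma(\frac73)$.

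Call a general problem *minimally unsolvable* if $E_1\cap\dots\cap E_r=\emptyset$ while any $r-1$ of the $E_i$ share a positive table. This covers all unsolvable problems given by positive compatible pair marginals along a cycle, with any numbers of levels, because the marginals along a path are those of a positive Markov chain. In particular it covers three-way tables of any size with such marginals.

Let $\Delta=\{t\in[0,1]^r:\sum t_i=1\}$ and $F_i=\{t\in\Delta:t_i=0\}$. The boundary $\partial\Delta=\bigcup F_i$ is an $(r-2)$-sphere. The *misfit profile* of a table is the point $\rho(p)\in\Delta$ with coordinates

$$\rho_i(p)=\frac{\|\pi_ip-a_i\|}{\sum_j\|\pi_jp-a_j\|}.$$

Every table in $L(K)$ fits some marginal, so $\rho$ maps $L(K)$ into $\partial\Delta$.

**Theorem 3.** *Let the problem be minimally unsolvable. Let $\varphi$ be a continuous map from $\Delta$ to the positive tables with $\varphi(F_i)\subset E_i$ for all $i$, and let $K=\varphi(\Delta)$. Then $\rho:L(K)\to\partial\Delta$ is essential, that is, not homotopic to a constant. In particular it is onto, and $L(K)$ has covering dimension at least $r-2$.*

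Such a $\varphi$ exists inside every log-affine model. Choose positive tables $q_i$ fitting all marginals but the $i$-th, and let $\varphi(t)$ be the table of the model with the same marginals as $\sum t_iq_i$. It exists, is unique and depends continuously on $t$, by the mean value parametrization of an exponential family [14].

Surjectivity means that every division of the misfit among the marginals occurs in the limit, provided that one share is zero. Theorem 3 concerns a compact set of initial tables, and we do not know whether a single table always suffices. It does in Theorem 2, and also in the following extension of the example of [3].

**Theorem 4.** *Let $r\ge3$ and $0<\varepsilon<\frac1{2r}$. Prescribe $a_\varepsilon$ on each pair of neighbors in a cycle of $r$ binary variables, exchanging the columns of the last marginal if $r$ is even. There is an $(r-1)$-dimensional simplex $Q$ of tables such that, from the uniform initial table, the limit points of every order lie in $\partial Q$ and those of every rich order fill $\partial Q$.*

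The proof also shows that the bound $r-2$ in Theorem 3 is attained.

We shall use two facts. Write $D$ for the Kullback–Leibler divergence.

**(A)** Suppose that $E_R=\bigcap_{i\in R}E_i$ contains a positive table. For $p>0$, the minimizer $P_Rp$ of $D(\cdot\|p)$ on $E_R$ is the unique positive table of $E_R$ with $\log(P_Rp/p)\in\sum_{i\in R}V_i$, and

$$D(q\|p)=D(q\|P_Rp)+D(P_Rp\|p),\qquad q\in E_R\tag{2}$$

(see [7]). By uniqueness, $P_R$ is continuous, $P_{\{i\}}=T_i$, and $P_RP_S=P_R$ for $S\subset R$. For positive $q\in E_R$, the sets $\{p:D(q\|p)\le c\}$ are compact sets of positive tables, invariant under $T_i$ for $i\in R$. Every compact set of positive tables lies in one of them.

**(B)** Let $w$ and $x=j_1\cdots j_k$ be words on an alphabet $R$ with $|R|\ge2$. If $x$ is not a subsequence of $w$, then $w$ is a product of fewer than $2k$ words, each omitting a letter of $R$. Indeed, searching for $x$ from the left gives $w=v_1j_1v_2\cdots j_{h-1}v_h$ with $h\le k$, where $v_g$ omits $j_g$.

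Finally, a word is *reduced* if no two adjacent letters are equal. Repeating a letter in place changes neither $T_w$ nor $\nu(w)$.

## 3. PROOF OF THEOREM 2

The function $\Lambda$ below and the linear fractional recursion around six cells extend devices of [3]. The construction of $\gamma$ follows de Rham [10].

*The six surviving cells.* If $\mu_1,\mu_2,\mu_3$ are the one-way marginals, the signed table

$$\sigma(i,j,k)=a_1(i,j)\mu_3(k)+a_2(j,k)\mu_1(i)+a_3(i,k)\mu_2(j)-2\mu_1(i)\mu_2(j)\mu_3(k)$$

has the prescribed marginals. So does $\sigma+c(-1)^{i+j+k}$ for every $c$. None of these tables is nonnegative, so two cells of opposite parity have a negative sum. They are not adjacent, since the sum over two adjacent cells is an entry of some $a_i$. After relabeling the levels we may therefore assume

$$\sigma(000)+\sigma(111)=-\delta<0.$$

Name the other cells, with indices modulo 6,

$$(h_1,\dots,h_6)=(011,\,010,\,110,\,100,\,101,\,001),$$

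and let $o_m=111$ for odd $m$ and $o_m=000$ for even $m$. Indices of $E$ and $T$ are read modulo 3. The blocks of the $m$-th marginal are

$$\{h_m,h_{m+1}\},\quad\{h_{m+3},h_{m+4}\},\quad\{h_{m+2},o_{m+2}\},\quad\{h_{m-1},o_{m-1}\}.$$

The prescribed mass of $\{h_m,o_m\}$ is $\alpha_m=\sigma(h_m)+\sigma(o_m)>0$. That of $\{h_m,h_{m+1}\}$ is $\beta_m=\alpha_m+\alpha_{m+1}+\delta$.

Normalize $\sigma$ so that $\sigma(111)=0$. Then $\sigma(000)=-\delta$ is its only negative entry, and $\Lambda(p)=\sum_x\sigma(x)\log p(x)$ satisfies

$$\Lambda(T_ip)-\Lambda(p)=D(T_ip\|p)\ge\tfrac12\|T_ip-p\|^2,\qquad\Lambda(p)\le-\delta\log p(000).$$

A reduced word containing all three letters contains three consecutive distinct letters. The corresponding three iterates lie in the three different sets $E_i$, which are compact and have empty intersection. The two steps between them therefore have total length bounded away from zero. Hence $\Lambda$ gains a fixed positive amount in each round. Exchanging the roles of $000$ and $111$, we obtain constants $C,c>0$ with

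$$T_wp(000)+T_wp(111)\le Ce^{-c\nu(w)},\qquad p\in K.\tag{3}$$

*Construction of $\gamma$.* A table $p\in E_m$ is determined by $p(000)$, $p(111)$ and two numbers $y_m,y_{m+3}$, where

$$p(h_m)=\alpha_m+\delta(1-y_m),\qquad p(h_{m+1})=\alpha_{m+1}+\delta y_m.$$

The coordinate $u_m=\log(p(h_{m+1})/p(h_m))$ is a smooth increasing function of $y_m$. Since $T_{m\pm1}$ preserves $u_{m\pm1}$, the new coordinate after applying it to $p\in E_m$ is, respectively,

$$\begin{aligned}u_{m+1}&=\log(1+e^{-u_m})+\log\frac{\alpha_{m+2}-p(o_{m+2})}{\beta_m},\\ u_{m-1}&=-\log(1+e^{u_m})-\log\frac{\alpha_{m-1}-p(o_{m-1})}{\beta_m}.\end{aligned}\tag{4}$$

When $p(000)=p(111)=0$, this reads $y_{m\pm1}=f_m^\pm(y_m)$, with

$$f_m^+(y)=\frac{\alpha_{m+2}(1-y)}{\alpha_{m+1}+\alpha_{m+2}+\delta y},\qquad f_m^-(y)=1-\frac{\alpha_{m-1}y}{\alpha_{m-1}+\alpha_m+\delta(1-y)}.\tag{5}$$

Put $\theta_m=\alpha_{m+1}/(\alpha_m+\alpha_{m+1})$. The decreasing maps $f_{m-1}^+$ and $f_{m+1}^-$ send $[0,1]$ onto $[0,\theta_m]$ and $[\theta_m,1]$. Their images thus fit together without gap or overlap. The derivatives in (4) lie in $(-1,0)$, so on $[0,1]$ these maps are uniform contractions in the coordinates $u$.

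By the contraction principle, there is a unique six-tuple of continuous nondecreasing functions $g_m$ from $[0,1]$ onto itself such that

$$g_{m+1}\Big(\frac{1-t}2\Big)=f_m^+(g_m(t)),\qquad g_{m-1}\Big(1-\frac t2\Big)=f_m^-(g_m(t)).\tag{6}$$

By induction on $k$, no $g_m$ is constant on a dyadic interval of length $2^{-k}$. Hence each $g_m$ is strictly increasing.

Let $\gamma(m+t)$ be the table of $E_m$ that vanishes at $000$ and $111$ and has $y_m=g_m(t)$, $y_{m+3}=g_{m+3}(t)$. The definitions agree at the integers. The set of cells $h_j$ whose entry exceeds $\alpha_j$ determines the open arc or the integer point, and then $y_m$ determines $t$. So $\gamma$ is continuous and injective, and (6) says that $T_i\circ\gamma=\gamma\circ\tau_i$.

*Proof of (a) and (b).* We may take $w$ reduced. Apply it step by step to $p\in K$ and to $\gamma(s)$. After step $j$ both tables lie in the same $E_m$. Let $d_j$ be the larger of the distances between their coordinates $u_m$ and between their coordinates $u_{m+3}$.

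The derivatives in (4) have modulus at most 1 everywhere. For some $\kappa\in(0,1)$ they have modulus at most $1-\kappa$ within distance 1 of the values taken on $\Gamma$. Therefore

$$d_{j+1}\le d_j-\kappa\min(d_j,1)+\eta_j,$$

where $\eta_j$ bounds the effect of the entries at $000$ and $111$ in (4).

Fix $\eta\in(0,1)$. By (3), there is $n_0$ such that $\eta_j\le\kappa\eta/2$ once $n_0$ rounds have been made. At the first such step, (A) and (B) place the iterate of $p$ in a compact set of positive tables depending only on $K$ and $n_0$. So $d_j$ is uniformly bounded at that step. From then on it decreases by at least $\kappa\eta/2$ per step until it is below $\eta$, and it stays below $\eta$. Together with (3), this proves (1), and hence $L(K)\subset\Gamma$.

As $w$ ranges over the reduced words of length $k$, the sets $\tau_w\mathbb T$ are arcs of length $2^{1-k}$ covering $\mathbb T$. By (1), $T_{ww'}p$ approaches $\gamma(\tau_w\mathbb T)$ as $\nu(w')\to\infty$. This gives $L(K)=\Gamma$ and the assertion on rich orders.

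If $v$ contains all three letters, the nested arcs $\tau_v^n\mathbb T$ shrink to a fixed point of $\tau_v$. By (1), the periodic order that repeats $T_v$ has a limit cycle attracting all positive tables. For $v=w123$ this cycle meets $\gamma(\tau_w\mathbb T)$, which proves density.

*Proof of (c) and (d).* In the coordinates $\zeta_m=\alpha_my_m/(\alpha_{m+1}(1-y_m))$, the maps (5) become

$$\zeta\mapsto\frac1{1+b_m^+\zeta},\qquad\zeta\mapsto1+\frac{b_m^-}\zeta,\qquad\text{where}\quad b_m^+=\frac{\beta_{m+1}}{\alpha_m},\quad b_m^-=\frac{\beta_{m-1}}{\alpha_{m+1}}.$$

We compare (5), (6) with a second such system, marked by tildes. It will be either the *shifted* system, with $\tilde\alpha_m=\alpha_{m+3}$, $\tilde\delta=\delta$ and $\tilde g_m=g_{m+3}$, or the *linear* system, with equal $\tilde\alpha_m$, $\tilde\delta=0$ and $\tilde g_m(t)=t$. The next lemma uses the rescaling argument familiar from the rigidity of Möbius groups [18]. Okamura [16] gives a related singularity criterion for a single de Rham equation.

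**Lemma 5.** *If some $H_m=\tilde g_m\circ g_m^{-1}$ has a finite positive derivative at some point $y$, then $b_j^\pm=\tilde b_j^\pm$ for all $j$.*

*Proof.* By (6),

$$H_{j\pm1}\circ f_j^\pm=\tilde f_j^\pm\circ H_j.\tag{7}$$

So for each $k$ there is a composition $G_k$ of $k$ maps (5), whose image contains $y$, with $H_m\circ G_k=\tilde G_k\circ H_{m_k}$ for some index $m_k$. Compose $G_k$ and $\tilde G_k$ on the left with affine maps, to get linear fractional maps $N_k,\tilde N_k$ fixing 0 and 1.

The lengths of the intermediate images in $G_k$ and $\tilde G_k$ decay geometrically, and the logarithms of the moduli of the derivatives of their factors are Lipschitz. Hence $N_k'(0)/N_k'(1)$ and $\tilde N_k'(0)/\tilde N_k'(1)$ stay bounded away from $0$ and $\infty$. Along a subsequence, $m_k=j$ is constant and $N_k,\tilde N_k$ converge to linear fractional homeomorphisms of $[0,1]$.

The function $\tilde N_k\circ H_j\circ N_k^{-1}$ is the affine rescaling of $H_m$ on an interval shrinking to $y$, so it tends to the identity. Thus $H_j$ is linear fractional, and by (7) so are all six functions. Each of them fixes $0,1,\infty$ in the coordinates $\zeta$, since these values correspond to $t=0,\frac12,1$. Each is therefore the identity in these coordinates, and (7) gives the claim. ∎

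For the shifted system, the equalities $b_m^+=\tilde b_m^+$ and $b_{m+2}^-=\tilde b_{m+2}^-$ read

$$\frac{\alpha_{m+3}}{\alpha_m}=\frac{\beta_{m+4}}{\beta_{m+1}}=\frac{\alpha_m}{\alpha_{m+3}}.$$

They force $\alpha_m=\alpha_{m+3}$ for all $m$. This says that each $a_i$ has equal diagonal entries, that is, $\mu_j(0)+\mu_k(0)=1$ for all $j\ne k$. Equivalently, all one-way marginals are uniform.

If they are uniform, then $g_m=g_{m+3}$ by uniqueness, and the three arcs are segments. If not, Lemma 5 and Lebesgue's differentiation theorem show that $g_{m+3}\circ g_m^{-1}$ has derivative zero almost everywhere. Its graph is the arc $\gamma([m,m+1])$ in the affine coordinates $(y_m,y_{m+3})$. This proves (c).

The uniform law on $\mathbb T$ is stationary under a uniformly chosen $\tau_i$. Taking $s=U$ in (1), independent of the order, gives the convergence in (d). For the linear system all $\tilde b_m^+$ equal 2. The $b_m^+$ cannot all equal 2, because $\sum\beta_m>2\sum\alpha_m$. By Lemma 5 each $g_m^{-1}$ is singular, and so each $g_m$ is singular. In the parameter $t$, arc length is absolutely continuous with respect to $dg_m+dg_{m+3}$, and hence singular with respect to $dt$. ∎

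## 4. PROOF OF THEOREM 3

We shall construct maps of $\partial\Delta$ into the tables that send each face $F_i$ close to $K_n\cap E_i$. The difficulty is that a word can be arbitrarily long without completing a round. We first show that, up to a small error, only finitely many words with a bounded number of rounds need to be distinguished. The equivalence of words used for this is a variant of Simon's congruence [17], and the factorizations are modeled on those of Almeida [2].

A sequence of words $(u_n)$ has *type* $R\neq\emptyset$ if it uses only letters of $R$ and every word on $R$ is a subsequence of $u_n$ for all large $n$.

**Lemma 6.** *After passing to a subsequence and repeating some letters in place, any sequence of words on $R$ is a product $u_n^1\cdots u_n^m$ of a fixed number $m\ge0$ of sequences with types contained in $R$. If $|R|\ge2$ and some fixed word on $R$ is a subsequence of no term, the types can be taken to be proper subsets of $R$.*

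*Proof.* For $|R|=1$, pass to a subsequence of empty words or of nonempty words, and in the latter case repeat the letter. Let $|R|\ge2$. If the sequence does not have type $R$, some fixed word is missing along a subsequence. Cut the terms by (B), pass to a subsequence on which the number of pieces and their omitted letters are constant, and apply induction on $|R|$ to each piece. ∎

**Lemma 7.** *If $E_R$ contains a positive table and $(u_n)$ has type $R$, then $T_{u_n}\to P_R$ uniformly on compact sets of positive tables.*

*Proof.* We use induction on $|R|$, the case $|R|=1$ being trivial. Work on one of the invariant compact sets of (A), and put $\Phi(p)=D(P_Rp\|p)$. By (2),

$$\Phi(P_Sp)=\Phi(p)-D(P_Sp\|p),\qquad S\subset R.\tag{8}$$

Given $\eta>0$, we claim that there is $\kappa>0$ such that $\Phi(T_up)\le\Phi(p)-\kappa$ whenever $\Phi(p)\ge\eta$ and $u$ is a word whose set of letters is $R$.

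Since $\Phi$ never increases, we may replace $u$ by its shortest suffix containing all letters of $R$. One letter then occurs only once, so the word listing $R$ twice is not a subsequence. If the claim fails, Lemma 6, the induction hypothesis and compactness give a table $p$ and proper subsets $S_1,\dots,S_m$ of $R$, with union $R$, such that

$$\Phi(P_{S_1}\cdots P_{S_m}p)\ge\Phi(p)\ge\eta.$$

By (8), every $P_{S_k}$ fixes $p$. Thus $p\in E_R$ and $\Phi(p)=0$, a contradiction.

For large $n$, $u_n$ splits into arbitrarily many factors containing all letters of $R$. So $\Phi(T_{u_n}p)=D(P_Rp\|T_{u_n}p)$ tends to 0 uniformly, and Pinsker's inequality concludes the proof. ∎

From now on the problem is minimally unsolvable. Write $u\sim_\ell v$ if $u$ and $v$ have the same reduced subsequences of length at most $\ell$. This relation is compatible with concatenation and is not affected by repeating letters in place.

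**Lemma 8.** *Given $n$ and $\eta>0$, for all large $\ell$ the conditions $u\sim_\ell v$ and $\nu(u),\nu(v)\le n$ imply $\sup_{p\in K}\|T_up-T_vp\|<\eta$.*

*Proof.* Otherwise take counterexamples $u_\ell,v_\ell$ with $\ell\to\infty$. By Lemma 6 we may assume that they factor with proper types $R_1,\dots,R_m$ and $S_1,\dots,S_{m'}$. Two adjacent factors with nested types merge into one of the larger type, so we may assume that adjacent types are incomparable. By Lemma 7, $T_{u_\ell}\to P_{R_1}\cdots P_{R_m}$ and $T_{v_\ell}\to P_{S_1}\cdots P_{S_{m'}}$ uniformly on $K$. It remains to show that the two lists of types coincide.

The words that are subsequences of $u_\ell$ for all large $\ell$ form the set $W=R_1^*\cdots R_m^*$, where $R^*$ is the set of all words on $R$. Membership in $W$ is not affected by repeating letters in place. Since $u_\ell\sim_\ell v_\ell$, we also have $W=S_1^*\cdots S_{m'}^*$.

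We recover the list from $W$. First, $m=0$ exactly when $W$ contains only the empty word. For $m\ge1$ we have

$$R_1=\{i:iW\subset W\}.$$

One inclusion is clear. For the other, let $i\notin R_1$ and choose $j_k\in R_k\setminus R_{k+1}$, so that $j_1\cdots j_{m-1}\in W$. If $ij_1\cdots j_{m-1}$ were in $W$, then $i$ would lie in a factor of index at least 2, and inductively $j_k$ in one of index at least $k+2$. The last letter would need an index greater than $m$.

Finally, the set $\{x:jx\in W\text{ for some }j\notin R_1\}$ is empty if $m=1$. If $m\ge2$ it equals $R_2^*\cdots R_m^*$, because $R_2\not\subset R_1$. Induction recovers the whole list. ∎

The next lemma is the main step. Its recursion is modeled on the chamber-by-chamber retractions used for Coxeter groups [8].

**Lemma 9.** *For every $n\ge1$ and $\eta>0$ there is a continuous map $\psi$ from $\partial\Delta$ to the tables such that, for each $i$, every point of $\psi(F_i)$ is within $3\eta$ of $K_n\cap E_i$.*

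*Proof.* Choose $\ell\ge r(n+2)$ for which Lemma 8 holds with $n+1$ and $\eta$. Let $M$ be the finite monoid of $\sim_\ell$ classes, with unit $1$. Choose a word $\hat w$ in each class $w$, and write $T_w$ and $\nu(w)$ for $T_{\hat w}$ and $\nu(\hat w)$. By the choice of $\ell$, the quantity $\min(\nu,n+2)$ is constant on each class.

For a proper subset $R$ of $\{1,\dots,r\}$, let $e_R$ be the class of the words on $R$ that contain all reduced words on $R$ of length at most $\ell$ as subsequences. Then $e_\emptyset=1$, the class $e_i=e_{\{i\}}$ is that of the letter $i$, and $e_Re_S=e_S$ for $R\subset S$. Appending a word on $R$ raises the number of rounds by at most one. For $t\in\Delta$ put $Z(t)=\{i:t_i=0\}$.

We define continuous maps $\psi_w$ from $\Delta$ to the tables, for all $w\ne1$, such that

$$\psi_w(t)=\psi_{we_{Z(t)}}(t).\tag{9}$$

*The case $\nu(w)\ge n$.* Triangulate $\Delta$ so finely that each of the finitely many maps $T_w\circ\varphi$ varies by less than $\eta$ on each simplex. Let $\lambda_v(t)$ be the barycentric coordinate of $t$ at the vertex $v$, and set

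$$\psi_w(t)=\sum_v\lambda_v(t)\,T_{we_{Z(v)}}\varphi(v).$$

If $\lambda_v(t)>0$ then $Z(t)\subset Z(v)$, which gives (9). We claim that, if $\nu(w)=n$ and $u$ is any word of the class $w$, then

$$\|\psi_w(t)-T_u\varphi(t)\|<3\eta.\tag{10}$$

Indeed, $\varphi(v)$ is fixed by $T_i$ for $i\in Z(v)$. By Lemma 8, $T_{we_{Z(v)}}\varphi(v)$ is therefore within $\eta$ of $T_wT_{e_{Z(v)}}\varphi(v)=T_w\varphi(v)$. When $\lambda_v(t)>0$, this is within $\eta$ of $T_w\varphi(t)$. By Lemma 8 again, the latter is within $\eta$ of $T_u\varphi(t)$.

*The case $\nu(w)<n$.* We use descending induction on the number of reduced subsequences of $\hat w$ of length at most $\ell$. Let

$$A=\{i:we_i=w\}.$$

This set contains the last letter of $\hat w$. It is proper, since otherwise $w=w(e_1\cdots e_r)^n$ and $\nu(w)\ge n$. For $j\notin A$ the class $we_j$ has strictly more such subsequences than $w$, so $\psi_{we_j}$ is already defined.

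Given $t\in\Delta$, subtract $\min_{j\notin A}t_j$ from every coordinate outside $A$, and share the removed mass equally among the coordinates in $A$. Call the result $t^A$. The map $t\mapsto t^A$ is a continuous retraction of $\Delta$ onto $\bigcup_{j\notin A}F_j$. Put

$$\psi_w(t)=\psi_{we_j}(t^A)\qquad\text{if }j\notin A\text{ and }t^A\in F_j.\tag{11}$$

By (9) for $we_j$, the right side equals $\psi_{we_{Z(t^A)}}(t^A)$, which does not depend on $j$. So $\psi_w$ is well defined, and it is continuous because it is continuous on finitely many closed sets covering $\Delta$. It also satisfies (9). If $Z(t)\subset A$, then $we_{Z(t)}=w$. Otherwise $t^A=t$, and (9) is the equality just noted.

*Conclusion.* Define $\psi=\psi_{e_i}$ on $F_i$. By (9) these definitions agree on the intersections. Let $t\in F_i$. Applying (11) finitely many times gives $\psi(t)=\psi_w(s)$ for some $s\in\Delta$ and some $w\in e_iM$ with $\nu(w)=n$. This class contains a word $u$ beginning with $i$. Then $T_u\varphi(s)\in K_n\cap E_i$, and (10) applies. ∎

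We finish with two classical facts [13, Chapter VI]. A null-homotopic map from a closed subset of a compact metric space to a sphere extends continuously to the whole space. Every map from a compact metric space of dimension less than $k$ to the $k$-sphere is null-homotopic.

Suppose that $\rho:L(K)\to\partial\Delta$ is null-homotopic, and extend it to a continuous map $\tilde\rho$ from all tables to $\partial\Delta$. The $i$-th coordinate of $\tilde\rho$ vanishes on $L(K)\cap E_i$, and the compact sets $\overline{K_n}\cap E_i$ decrease to this set. So for large $n$ and small $\eta$, Lemma 9 gives a map $h=\tilde\rho\circ\psi:\partial\Delta\to\partial\Delta$ with

$$h_i(t)<1/r\qquad\text{for all }i\text{ and }t\in F_i.$$

The segment from $t$ to $h(t)$ thus avoids the barycenter of $\Delta$. Projecting it radially on $\partial\Delta$ shows that $h$ is homotopic to the identity. But $h$ factors through the convex set of all tables, so it is null-homotopic. This is impossible, since a sphere is not contractible.

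Hence $\rho$ is essential on $L(K)$. A map to a sphere that omits a point is null-homotopic, so $\rho$ is onto. The second fact gives the bound on the dimension. ∎

## 5. PROOF OF THEOREM 4

Put $c=2\varepsilon<1/r$. To each cell associate the set $B$ of those $i$ for which the values of the pair $\{i,i+1\}$ have prescribed mass $\varepsilon$. This set has odd cardinality, and each odd set comes from exactly two cells, obtained from each other by exchanging 0 and 1. All iterates are invariant under this exchange, so we regard them as laws of $B$. The operator $T_i$ sets $\Pr(i\in B)=c$ and keeps the conditional laws given $i\in B$ and given $i\notin B$.

Let $Q$ be the simplex of laws carried by the singletons, with masses $p_i\ge c$ for all $i$.

*The limit points lie in $\partial Q$.* The iterates have the form $p(B)\propto\prod_{i\in B}z_i$, with all $z_i=1$ initially. For a set $J$ of indices, let $O_J$ and $N_J$ be the sums of these products over the odd and the even subsets of the complement of $J$. The operator $T_i$ replaces $z_i$ by

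$$\frac c{1-c}\,\frac{O_{\{i\}}}{N_{\{i\}}}\le\frac c{1-c}\sum_{j\ne i}z_j\le\frac{(r-1)c}{1-c}\max_jz_j.$$

Since $(r-1)c<1-c$, all $z_i$ stay at most 1 and tend to 0 along every order. So the mass outside the singletons tends to 0.

For $i\ne j$, the events $\{i\in B\}$ and $\{j\in B\}$ have odds ratio $(O_{\{i,j\}}/N_{\{i,j\}})^2$. This is at most 1, because $N_J-O_J=\prod_{k\notin J}(1-z_k)\ge0$. Hence a step $T_i$ that lowers $\Pr(i\in B)$ cannot lower $\Pr(j\in B)$. Initially all these probabilities equal $\frac12>c$, so by induction they are always at least $c$. After each step one of them equals $c$. Every limit point therefore lies in $\partial Q$.

*A rich order fills $\partial Q$.* On the $r$ singletons, the constraints $p_i=c$ form a minimally unsolvable problem, and its fitting operators preserve $Q$. Apply Theorem 3 with $\varphi(t)_i=c+(1-rc)t_i$, so that $K=Q$. Since $\rho\circ\varphi$ is the identity, surjectivity gives $L(Q)=\partial Q$. In particular, the bound $r-2$ is attained.

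Next let $p,p'\in Q$, and consider the ratios $\xi_j=p_j/p'_j\in[c,1/c]$. Up to a common factor, applying $T_i$ to both tables replaces $\xi_i$ by an average of the other ratios, with weights $p'_j/(1-p'_i)\ge c$, and leaves the others unchanged. So the smallest interval $I$ containing the ratios never grows.

Apply a word containing all the letters, and let $j$ be the last letter to be used for the first time. Just before that step all the other ratios lie in $c\xi_j+(1-c)I$, where $I$ is the interval at the start of the word. That step puts $\xi_j$ in the same interval. Thus the length of $I$ shrinks by a factor $1-c$ in each round, and $\operatorname{diam}T_w(Q)\to0$ as $\nu(w)\to\infty$.

Given $q\in\partial Q=L(Q)$ and $\eta>0$, there is consequently a word $w$ with all of $T_w(Q)$ within $\eta$ of $q$. A rich order applies $T_w$ at arbitrarily late times, when the iterate is arbitrarily close to $Q$. Since $T_w$ is continuous near $Q$, some limit point is within $\eta$ of $q$. The set of limit points is closed, so it contains $q$. ∎
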